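# How Many Modes Does Birnbaum-Saunders Kernel Smoothing Preserve?

Claude

*Autonomous unpublished manuscript*

Lognormal (LN) kernel smoothing never increases the number of modes of a density. In this article we determine when Birnbaum-Saunders (BS) smoothing does. The mean of the BS estimator has at most $m$ modes for every continuous density with at most $m$ modes if and only if the bandwidth is at most an explicit algebraic number $\beta_m$. We find $\beta_1=4$, $\beta_2\approx0.4773$ and $\beta_m\sim1/(2\pi m)$. The proof rests on a one-point test for total positivity. Let $V$ be smooth and even, with $V''>0$ and $V''(0)/V''$ a nondegenerate infinitely divisible characteristic function. Then $e^{-V}$ is a Pólya frequency function of order $r$ exactly when its $r\times r$ signed Hankel matrix of derivatives at the origin is positive semidefinite. If $V$ is also analytic near the origin, the order of $e^{-\lambda V}$ is asymptotic to an explicit multiple of $\lambda$. Finally, at every bandwidth $b$, a BS estimate from tied data with $d$ distinct values can have at least $2d-C(b)$ modes.

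*Key Words*: Birnbaum-Saunders kernel; Lognormal kernel; Modes; Total positivity; Durations.
*JEL Classification Numbers*: C13, C14, C41.

## 1. INTRODUCTION

Jin and Kawczak (2003) introduce the BS and LN kernel estimators for the density of durations between trades. The two can hardly be told apart in their simulation, and later work such as Marchant et al. (2013) and Igarashi and Kakizawa (2014) concentrates on bias and variance. An estimated density is also read for its shape, since a further mode suggests a further trading regime. We therefore ask whether the two estimators can create modes by smoothing alone, and at which bandwidths.

For the LN kernel the answer is classical. On the logarithmic scale it is Gaussian, hence a Pólya frequency (PF) function of every order, and it cannot add modes (Schoenberg (1951), Silverman (1981)). For the BS kernel, only the case of one mode appears to be known. Ibragimov (1956) shows that a kernel preserves unimodality exactly when it is log-concave, and Rieck and Nedelman (1991) record that the logarithm of a BS variable has this property for shape parameter at most 2. Kemperman (1991) gives general conditions for mixtures to have a limited number of modes, and Hall, Minnotte and Zhang (2004) study the modes produced by compactly supported kernels.

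Preserving $m$ modes turns out to require PF order $2m$. As Simon (2014) points out, there is no convenient test for orders strictly between 2 and infinity. The criterion of Karlin (1968) requires a family of determinants to be positive on the whole line. Exact orders are known for special families, such as the power kernels in Khare (2020) and the stable kernels in Simon (2016). Recent work on other kernels certifies a single negative minor (Michałowski (2026)) or obtains sufficient conditions by perturbation (Sra (2026)).

This article gives an infinite-dimensional class of kernels, containing the BS kernel, for which the PF order is decided at one point. Karlin's determinants satisfy the classical Toda recursion. Our main observation is that this recursion preserves positive definiteness of a suitable remainder, so positivity can first fail only at the origin. The same observation bounds the recursion by its continuum limit, which gives the exact growth rate of the order. The solution of that limit by a hodograph transformation is known; see Kodama (1990), Deift and McLaughlin (1998) and, for the related matrix model formula, Bessis, Itzykson and Zuber (1980).

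### 1.1. Outline of paper

Section 2 states the one-point criterion and the growth rate of the order. Section 3 applies them to the modes of the BS estimator. Section 4 computes thresholds, and Section 5 concludes. The four propositions are proved in the Appendix.

## 2. THE BS KERNEL AND ITS PÓLYA FREQUENCY ORDER

Let $X_1,\dots,X_n$ be positive durations with common density $f$, and let $b>0$ be the bandwidth. With $x=e^u$, the BS estimator and its mean are

$$\hat f_{BS}(e^u)=\frac1n\sum_{i=1}^n\frac{k_{BS}(u-\ln X_i)}{X_i},\qquad E\hat f_{BS}(e^u)=\int k_{BS}(u-v)f(e^v)\,dv,\tag{1}$$

where

$$k_{BS}(u)=\frac{\cosh(u/2)}{\sqrt{2\pi b}}\exp\left[-\frac{\cosh u-1}{b}\right].\tag{2}$$

The LN estimator $\hat f_{LN}$ has the same form, with the normal density of variance $4\ln(1+b)$ in place of $k_{BS}$.

A function $k$ is $PF_r$ if $\det[k(x_i-y_l)]_{i,l=1}^j\ge0$ for all $j\le r$, $x_1<\dots<x_j$ and $y_1<\dots<y_j$. Its PF order is the largest such $r$.

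Let $\mathcal P$ be the cone of real, even, infinitely differentiable, positive definite functions on $\mathbb R$, including zero. We write $p\preceq q$ when $q-p\in\mathcal P$. We consider the kernels

$$k_\lambda=\exp(U-\lambda V),\qquad\lambda>0,\tag{3}$$

where $U$ and $V$ are even and infinitely differentiable, under the following assumptions.

(A1) $W=V''$ is positive, and $\omega=(\ln W)''$ is a nonzero element of $\mathcal P$.

(A2) $\sigma=U''$ belongs to $\mathcal P$.

(A3) $V$ is analytic near the origin, and $\sigma\preceq\omega/2$.

*Note*: Put $\phi=1/W$. By Kolmogorov's canonical representation, (A1) says that $\phi/\phi(0)$ is the characteristic function of a nondegenerate symmetric infinitely divisible law with all moments finite. In particular $\phi\in\mathcal P$. The choice $U=0$ satisfies the conditions on $\sigma$.

Up to a constant factor, the BS kernel is (3) with $\lambda=1/b$, $V=\cosh u$ and $U=\ln\cosh(u/2)$. Here $\omega=\operatorname{sech}^2u$ and $\sigma=\frac14\operatorname{sech}^2(u/2)$, with Fourier transforms

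$$\hat\omega(\xi)=\frac{\pi\xi}{\sinh(\pi\xi/2)},\qquad\hat\sigma(\xi)=\frac{\pi\xi}{\sinh(\pi\xi)}=\frac{\hat\omega(\xi)}{2\cosh(\pi\xi/2)}.$$

So it satisfies (A1)–(A3).

Define the symmetric matrix

$$H_r=\left[(-1)^lk_\lambda^{(i+l)}(0)\right]_{i,l=0}^{r-1}.$$

**PROPOSITION 2.1 (One-point criterion).** *Assume (A1) and (A2). There are numbers $0\le\lambda_2<\lambda_3<\cdots$ such that, for $r\ge2$ and $\lambda>0$, the following are equivalent:*

*(a) $k_\lambda$ is $PF_r$;*

*(b) $H_r$ is positive semidefinite;*

*(c) $\lambda\ge\lambda_r$.*

*The number $\lambda_r$ is the largest real zero of the polynomial $\lambda\mapsto\det H_r/k_\lambda(0)^r$, and*

$$\lambda_r\ge\frac{2\sigma(0)+(r-2)\omega(0)}{2W(0)}.\tag{4}$$

Under (A3), let $\theta_*\in(0,\infty]$ be the radius of convergence of the Taylor series of $\phi$ at the origin. For $|\theta|<\theta_*$ put

$$M(\theta)=\phi(\mathrm i\theta),\qquad T(\theta)=\int_0^\theta\frac{dt}{M(t)},\qquad t_*=\lim_{\theta\uparrow\theta_*}T(\theta),$$

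and define

$$c=\frac1\pi\int_0^{\theta_*}\sqrt{t_*^2-T(\theta)^2}\,d\theta.\tag{5}$$

**PROPOSITION 2.2 (Growth of the order).** *Assume (A1)–(A3). Then $0<c<\infty$,*

$$\lambda_r<\frac{r-1}{c}\quad(r\ge2),\qquad\lim_{r\to\infty}\frac{\lambda_r}{r}=\frac1c.\tag{6}$$

*Thus the PF order of $k_\lambda$ always exceeds $c\lambda$, and it is asymptotic to $c\lambda$ as $\lambda\to\infty$.*

For the BS kernel, $\theta_*=\pi/2$, $T(\theta)=\sin\theta$ and $c=1/\pi$.

## 3. APPLICATION TO THE NUMBER OF MODES

The number of modes $N(g)$ of a function $g$ is the supremum of those $m$ for which there are points $z_1<w_1<z_2<\dots<w_{m-1}<z_m$ with

$$g(w_i)<\min\{g(z_i),g(z_{i+1})\},\qquad i=1,\dots,m-1.$$

This counts a peak at the origin, which is common for durations, and it is unchanged by the substitution $x=e^u$. Let $\beta_m=1/\lambda_{2m}$, where $\lambda_r$ are the thresholds of the BS kernel.

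**PROPOSITION 3.1 (Modes of the mean).** *Let $m\ge1$.*

*(a) If $b\le\beta_m$, then $N(E\hat f_{BS})\le m$ for every continuous density $f$ on $(0,\infty)$ with $N(f)\le m$. For $\hat f_{LN}$ this holds at every bandwidth.*

*(b) If $b>\beta_m$, there is an infinitely differentiable density $f$ with compact support in $(0,\infty)$ such that $N(f)\le m<N(E\hat f_{BS})$.*

*(c) The numbers $\beta_m$ decrease strictly, and*

$$\frac1{(2m-1)\pi}<\beta_m\le\frac4{4m-3},\qquad\lim_{m\to\infty}2\pi m\beta_m=1.\tag{7}$$

Durations recorded in whole seconds are heavily tied, so we compare the modes of the estimate itself with the number of distinct values in the sample.

**PROPOSITION 3.2 (Modes of the estimate).**

*(a) If the sample has $d$ distinct values, then $N(\hat f_{LN})\le d$ for every $b$, and $N(\hat f_{BS})\le d$ for $b\le\beta_d$.*

*(b) For every $b>0$ there is a constant $C(b)$ such that, for every $d$, some sample of positive integers with $d$ distinct values has $N(\hat f_{BS})\ge2d-C(b)$.*

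Part (b) uses equally spaced centres, as Kashyap and Krishnapur (2020) do for Gaussian mixtures. The doubling comes from a real zero of the Fourier transform of $k_{BS}$. Such zeros were studied for kernels of this form by Pólya (1926).

## 4. EXPLICIT THRESHOLDS

Put $\mu_{2j}=(-1)^jk_\lambda^{(2j)}(0)/k_\lambda(0)$. The matrix $H_r$ splits into an even and an odd block. After normalization, its determinants for $r=2,3,4$ are

$$\mu_2,\qquad\mu_2(\mu_4-\mu_2^2),\qquad(\mu_4-\mu_2^2)(\mu_2\mu_6-\mu_4^2).$$

For the BS kernel,

$$\mu_2=\lambda-\tfrac14,\quad\mu_4=3\lambda^2-\tfrac52\lambda+\tfrac1{16},\quad\mu_6=15\lambda^3-\tfrac{105}4\lambda^2+\tfrac{91}{16}\lambda-\tfrac1{64},$$

so that

$$\mu_4-\mu_2^2=2\lambda(\lambda-1),\qquad\mu_2\mu_6-\mu_4^2=\tfrac38\lambda(16\lambda^3-40\lambda^2+15\lambda-3).$$

Hence $\beta_1=4$, which is the known log-concavity threshold. The kernel is $PF_3$ exactly for $b\le1$, and $\beta_2\approx0.4773$ is the real root of

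$$3b^3-15b^2+40b-16=0.$$

The largest bandwidth in the kernel plots of Jin and Kawczak (2003) is $b=0.5$, just above $\beta_2$. At that bandwidth unimodality is preserved, but some bimodal density has an expected estimate with at least three modes. At their asymptotically optimal bandwidth, of order $n^{-2/5}$, the largest protected $m$ is of order $n^{2/5}$.

The propositions of Section 2 also cover other kernels.

For $e^{-\lambda\cosh u}$, the same computation gives $\lambda_3=1/2$ and $\lambda_4=3/2$, and (6) gives $\lambda_r\sim\pi r$. A factor $e^{\gamma u}$ does not change the PF order, so these values apply to all generalized inverse Gaussian laws on the logarithmic scale.

Assumption (A1) holds whenever $W$ is a nonconstant product $Ce^{au^2}\prod_j(1+u^2/\gamma_j^2)$ with $C>0$, $a\ge0$, real $\gamma_j$ and $\sum\gamma_j^{-2}<\infty$. The corresponding law is a convolution of normal and Laplace laws. For the quartic kernel $\exp\{-\lambda(u^2/2+u^4/12)\}$ we have $W=1+u^2$, $\theta_*=1$ and $T(\theta)=\theta-\theta^3/3$, so

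$$c=\frac1{3\pi}\int_0^1(1-\theta^2)\sqrt{4-\theta^2}\,d\theta=\frac{\sqrt3}{4\pi}.$$

## 5. CONCLUSION AND OUTLOOK

The BS and LN estimators differ in their effect on shape. LN smoothing preserves every bound on the number of modes. BS smoothing preserves the bound $m$ exactly when $b\le\beta_m$, and $\beta_m$ is computed from finitely many derivatives of the kernel at the origin.

We have not determined the rate of convergence in (7). We also do not claim that the condition $b\le\beta_d$ in Proposition 3.2(a) is necessary. The largest number of modes of a BS estimate from $d$ distinct values remains open, as does the corresponding question for samples without ties.

## APPENDIX

We use the following published results. For a smooth function $k$, put $\tau_0=1$ and

$$\tau_j(u)=\det\left[(-1)^lk^{(i+l)}(u)\right]_{i,l=0}^{j-1}.$$

**(F1)** If $\tau_1,\dots,\tau_r$ are positive on $\mathbb R$, then $k$ is $PF_r$ (Karlin (1968), Chapter 2, Theorem 2.6).

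**(F2)** Let $k$ be $PF_r$ and $h=\sum_i\gamma_ik(\cdot-y_i)$ a finite sum with $y_1<y_2<\cdots$. If $(\gamma_i)$ has at most $r-1$ sign changes, then $h$ has no more sign changes than $(\gamma_i)$. If the two numbers are equal and $h\ne0$, the signs occur in the same order (Karlin (1968), Chapter 5, Theorem 3.1).

**(F3)** A power series with nonnegative coefficients and finite radius of convergence $R$ has a singularity at $R$ (Pringsheim's theorem).

By Bochner's theorem, the elements of $\mathcal P$ are the Fourier transforms of symmetric positive measures with all moments finite. Hence $|p|\le p(0)$ for $p\in\mathcal P$, and $\mathcal P$ is closed under sums, products and $p\mapsto-p''$. If $p\in\mathcal P$ and $p(0)<1$, then

$$L(p)=-\ln(1-p)=\sum_{l\ge1}p^l/l$$

is smooth and positive definite, so it belongs to $\mathcal P$.

*Proof* (**Proof of Proposition 2.1**).

*The recursion.* Take $k=k_\lambda$, so that $\tau_r(0)=\det H_r$. We have

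$$\tau_j(x-y)=\det[\partial_x^i\partial_y^lk(x-y)]_{i,l=0}^{j-1}.$$

Differentiating in $x$ raises the last row index by one, and differentiating in $y$ raises the last column index by one. Therefore

$$-\tau_j''(0)\text{ is the principal minor of }H_{j+1}\text{ with indices }0,\dots,j-2,j,\tag{A.1}$$

and Sylvester's determinant identity gives the Toda recursion

$$\tau_{j+1}\tau_{j-1}=(\tau_j')^2-\tau_j\tau_j''.$$

Suppose that $\tau_1,\dots,\tau_j$ are positive on $\mathbb R$. For $i\le j$ define $a_i$ and $p_i$ by

$$a_i=\frac{\tau_{i+1}\tau_{i-1}}{\tau_i^2}=i\lambda W(1-p_i).\tag{A.2}$$

Then $a_j=-(\ln\tau_j)''$ and $\tau_j=k^j\prod_{i<j}a_i^{\,j-i}$. Also $-(\ln k)''=\lambda W-\sigma$, and $(\ln a_i)''=\omega-L(p_i)''$ for $i<j$. Substitution gives

$$p_j=\frac\phi\lambda\left\{\sigma+\frac{j-1}2\,\omega-\sum_{i=1}^{j-1}\frac{j-i}j\,L(p_i)''\right\}.\tag{A.3}$$

*Positivity spreads from the origin.* Let

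$$\Lambda_r=\{\lambda>0:\tau_j(0)>0\text{ for all }j\le r\}.$$

We claim that, for $\lambda\in\Lambda_r$,

$$\tau_1,\dots,\tau_r>0\text{ on }\mathbb R\quad\text{and}\quad p_1,\dots,p_r\in\mathcal P.\tag{A.4}$$

For $r=1$ this holds because $\tau_1=k$ and $p_1=\phi\sigma/\lambda$. Assume it for $r$, and let $\lambda\in\Lambda_{r+1}$. By (A.2), $p_i(0)<1$ for $i\le r$. Since $p_r\in\mathcal P$, we get $p_r(u)\le p_r(0)<1$ for all $u$, so $\tau_{r+1}>0$ on $\mathbb R$. Each $-L(p_i)''$ with $i\le r$ belongs to $\mathcal P$, so (A.3) gives $p_{r+1}\in\mathcal P$. This proves (A.4).

*Dependence on $\lambda$.* Let $Q_l(q_1,\dots,q_l)$ be $-\phi$ times the second $u$-derivative of the coefficient of $z^l$ in $L(q_1z+\dots+q_lz^l)$. That coefficient is a polynomial in $q_1,\dots,q_l$ with positive coefficients. Thus $Q_l$ maps $\mathcal P^l$ to $\mathcal P$, is increasing there for $\preceq$, and satisfies

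$$Q_l(tq_1,\dots,t^lq_l)=t^lQ_l(q_1,\dots,q_l).$$

Define elements of $\mathcal P$, independent of $\lambda$, by

$$p_{j,1}=\phi\left(\sigma+\frac{j-1}2\omega\right),\qquad p_{j,l+1}=\sum_{i=1}^{j-1}\frac{j-i}j\,Q_l(p_{i,1},\dots,p_{i,l}).\tag{A.5}$$

On spectral measures, the operations in (A.3) are addition, convolution and multiplication by $\xi^2$. All measures involved are positive, so Tonelli's theorem and induction on $j$ give

$$p_j=\sum_{l\ge1}p_{j,l}\,\lambda^{-l},\qquad\lambda\in\Lambda_j.\tag{A.6}$$

We have $\Lambda_1=(0,\infty)$. Suppose that $\Lambda_j=(\lambda_j,\infty)$. On this interval $p_j(0)$ is finite, continuous in $\lambda$, strictly decreasing unless it is zero, and tends to zero at infinity. By (A.2), $\Lambda_{j+1}$ is the part of $\Lambda_j$ where $p_j(0)<1$. Hence $\Lambda_{j+1}=(\lambda_{j+1},\infty)$ for some finite $\lambda_{j+1}\ge\lambda_j$. Moreover, a point of $\Lambda_j$ at which $p_j(0)=1$ must equal $\lambda_{j+1}$. Keeping only the first term of (A.6), with $j=r-1$, gives (4).

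*The boundary case.* We show that

$$\begin{gathered}\text{if }0<\lambda\le\lambda_r\text{ and }H_r\text{ is positive semidefinite, then }\lambda=\lambda_r,\\ \det H_r=0,\text{ and }H_{r+1}\text{ is not positive semidefinite.}\end{gathered}\tag{A.7}$$

Let $j<r$ be the largest index with $\lambda\in\Lambda_j$. Semidefiniteness forces $\tau_{j+1}(0)=0$, so $p_j(0)=1$ and $\lambda=\lambda_{j+1}$. By (A.3), $p_j=\phi\rho$ with $\rho\in\mathcal P$ and $\rho(0)>0$. Since $\phi''(0)=-\phi(0)\omega(0)<0$,

$$p_j''(0)=\phi''(0)\rho(0)+\phi(0)\rho''(0)<0.$$

By (A.2), $\tau_{j+1}$ is a smooth positive function times $1-p_j$, and $1-p_j$ vanishes at the origin together with its first derivative. Therefore $\tau_{j+1}''(0)>0$. By (A.1), $H_{j+2}$ has a negative principal minor. This forces $j+1=r$ and proves (A.7).

*Conclusion.* If $\lambda>\lambda_r$, then (A.4) and (F1) show that $k_\lambda$ is $PF_r$. The case $\lambda=\lambda_r>0$ follows by taking limits. So (c) implies (a).

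If $k$ is $PF_r$, the symmetric matrix $[k((i-l)\varepsilon)]_{i,l=0}^{r-1}$ has nonnegative principal minors and is positive semidefinite. Taking successive difference quotients of rows and columns is a congruence, and the resulting matrix tends to $H_r$ as $\varepsilon\to0$. So (a) implies (b). By (A.7), (b) implies (c).

If $\lambda_r>0$, then (A.7) at $\lambda=\lambda_r$ shows that $\lambda_r$ is a zero of $\det H_r$ and that $\lambda_{r+1}>\lambda_r$. There is no larger zero, by the definition of $\Lambda_r$. By (4), the only other case is $r=2$ and $\sigma=0$. Then the polynomial is $\lambda W(0)$, and $\lambda_3>0=\lambda_2$. ∎

*Proof* (**Proof of Proposition 2.2**).

*Comparison with the continuum limit.* Define $P_l\in\mathcal P$ by

$$P_1=\frac{\phi\omega}2,\qquad P_{l+1}=\frac{Q_l(P_1,\dots,P_l)}{(l+1)(l+2)}.\tag{A.8}$$

We claim that

$$p_{j,l}\preceq j^lP_l,\qquad\lim_{j\to\infty}j^{-l}p_{j,l}=P_l,\tag{A.9}$$

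where the limit holds for every derivative at the origin. For $l=1$ this follows from (A.5) and $\sigma\preceq\omega/2$.

The central second difference of $x^{l+2}$ at a positive integer $i$ is at least $(l+1)(l+2)i^l$. Summing twice gives

$$\sum_{i=1}^{j-1}\frac{j-i}j\,i^l\le\frac{j^{l+1}}{(l+1)(l+2)},$$

and the ratio of the two sides tends to one as $j\to\infty$. Now (A.9) follows by induction on $l$ from (A.5) and the monotonicity and homogeneity of $Q_l$.

Put $P(s)=\sum_{l\ge1}P_l(0)s^l$. We prove below that $0<c<\infty$ and that

$$P\text{ has radius of convergence }c,\quad\text{and}\quad P(c)<1.\tag{A.10}$$

Assume this for the moment. If $r-1\le c\lambda$, then (A.6) and (A.9) give, successively for $j=1,\dots,r-1$,

$$p_j(0)\le P(j/\lambda)\le P(c)<1.$$

So $\lambda\in\Lambda_r$, which proves the inequality in (6).

Next suppose that $s>c$ and that $\lambda_r<(r-1)/s$ for infinitely many $r$. Taking $\lambda=(r-1)/s$ in (A.6), we obtain for every fixed $J$

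$$\sum_{l\le J}(r-1)^{-l}p_{r-1,l}(0)\,s^l<1.$$

Letting $r\to\infty$ and then $J\to\infty$ gives $P(s)\le1$, contrary to (A.10). This proves the limit in (6).

*The inverse of $T$.* Let $\nu$ be the spectral measure of $\phi$, so that $M(\theta)=\int\cosh(\theta\xi)\,\nu(d\xi)$. The function $M$ has nonnegative Taylor coefficients, is log-convex, and increases on $[0,\theta_*)$. If $\theta_*=\infty$, then $M'/M\to\infty$, because a nondegenerate infinitely divisible law has unbounded support. It follows that $t_*$ and $c$ are finite and positive. Also

$$M(\theta)\{t_*-T(\theta)\}\le\min\{\theta_*-\theta,\ M(\theta)/M'(\theta)\}\longrightarrow0\quad\text{as }\theta\uparrow\theta_*.\tag{A.11}$$

Let $\Theta$ be the inverse of $T$. It is odd and analytic on $(-t_*,t_*)$. Since $\Theta'=M(\Theta)$, its Taylor coefficients are nonnegative. By (F3), its radius of convergence is at least $t_*$. It is not larger. This is clear if $\theta_*=\infty$, and otherwise the series identity $\Theta'=M(\Theta)$ would make the series of $M$ converge beyond $\theta_*$.

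*The hodograph transformation.* For $(A,B)$ near the origin define the analytic functions

$$F(A,B)=\sum_{l\ge0}\frac{\Theta^{(2l+1)}(B)}{l!\,(l+1)!}A^{l+1},\qquad G(A,B)=\sum_{l\ge0}\frac{\Theta^{(2l)}(B)}{(l!)^2}A^l.$$

They satisfy $F_A=G_B$ and $F_B=AG_A$, and their Jacobian at the origin is $\Theta'(0)^2\neq0$. So the equations $s=F(A,B)$ and $\theta=G(A,B)$ define analytic functions $A(s,\theta)$ and $B(s,\theta)$. Inverting the Jacobian matrix gives $A_s=B_\theta$ and $A_\theta=AB_s$. At $s=0$ we have $A=0$ and $B=T(\theta)$. Hence

$$A_{ss}=\{\ln(A/s)\}_{\theta\theta},\qquad A(0,\theta)=0,\qquad A_s(0,\theta)=W(\mathrm i\theta).$$

Write $A=sW(\mathrm i\theta)\{1-\sum_{l\ge1}\tilde P_l(\theta)s^l\}$. Comparing powers of $s$, with $u=\mathrm i\theta$ and $\partial_\theta^2=-\partial_u^2$, gives exactly the recursion (A.8). Thus $\tilde P_l(\theta)=P_l(\mathrm i\theta)$.

Since $G(A,0)=0$, the line $\theta=0$ corresponds to $B=0$. With $S(A)=F(A,0)$, we conclude that

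$$S^{-1}(s)=sW(0)\{1-P(s)\}\quad\text{for small }s.\tag{A.12}$$

*Proof of (A.10).* The series $S$ has nonnegative coefficients and radius of convergence $A_*=t_*^2/4$. For $0\le A<A_*$ and $t=2\sqrt A\cos\psi$, termwise integration gives

$$S(A)=\frac1\pi\int_0^{\pi/2}t\,\Theta(t)\,d\psi,\qquad S'(A)=\frac2\pi\int_0^{\pi/2}\Theta'(t)\,d\psi>0.$$

By monotone convergence and Tonelli's theorem,

$$S(A_*)=\frac1\pi\int_0^{t_*}\frac{t\,\Theta(t)}{\sqrt{t_*^2-t^2}}\,dt=c.$$

So $S^{-1}$ is analytic along $[0,c)$. By (F3), $P$ converges on $[0,c)$ and (A.12) holds there. Letting $s\uparrow c$ gives

$$P(c)=1-\frac{A_*}{cW(0)}<1.$$

It remains to exclude a larger radius. By (A.11), for every $\varepsilon>0$ we have $\Theta'(t)\le C_\varepsilon+\varepsilon/(t_*-t)$ on $[0,t_*)$. Since

$$\int_0^\pi\frac{d\psi}{t_*-2\sqrt A\cos\psi}=\frac\pi{2\sqrt{A_*-A}},$$

it follows that $S'(A)=o((A_*-A)^{-1/2})$, and therefore

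$$c-S(A)=o\big((A_*-A)^{1/2}\big)\quad\text{as }A\uparrow A_*.\tag{A.13}$$

If the radius of $P$ exceeded $c$, then $S^{-1}$ would extend analytically through $c$. A nonzero derivative at $c$ would make $S$ analytic at $A_*$, contrary to (F3). A zero derivative would give $A_*-A=O(\{c-S(A)\}^2)$, contrary to (A.13). This proves (A.10). ∎

*Proof* (**Proof of Proposition 3.1**).

Say that a function or a sequence *contains* $(-+)^m$ if it takes the signs $-,+,\dots,-,+$ at $2m$ increasing arguments. For a continuously differentiable $g$, we have $N(g)>m$ exactly when $g'$ contains $(-+)^m$. For a step function the same holds with the sequence of jumps in place of $g'$. The property $N(g)\le m$ is preserved under pointwise limits.

*Part (a).* Let $k$ be the Gaussian kernel, or the BS kernel with $b\le\beta_m$. In both cases $k$ is $PF_{2m}$. First let $g\ge0$ be a compactly supported step function with $N(g)\le m$, and let $\gamma_i$ be its jumps at the points $y_i$. Then

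$$(k*g)'=\sum_i\gamma_ik(\cdot-y_i).$$

The sequence $(\gamma_i)$ does not contain $(-+)^m$, so it has at most $2m-1$ sign changes. If $(k*g)'$ contained $(-+)^m$, then by (F2) both would have exactly $2m-1$ sign changes, in the same order. This is a contradiction, so $N(k*g)\le m$.

Now let $g(v)=f(e^v)$. Setting $g$ to zero outside $[-R,R)$ does not increase $N(g)$. Neither does replacing it by a step function through its values on a grid. Refining the grid and then letting $R\to\infty$ proves (a), by (1).

*Part (b).* Here $k=k_{BS}$ is not $PF_{2m}$. So some minor $\det[k(x_i-y_l)]$ of order $j\le2m$ is negative.

There is also a positive minor with the same $y_1,\dots,y_j$. Indeed, $k(x-y_i)/k(x-y_l)\to0$ as $x\to\infty$ when $i<l$. We may therefore choose the row points successively far to the right and expand along the last row.

The next step is a classical argument of Motzkin (1936). By the exchange property of bases, we can pass from one set of rows to the other, one row at a time, through nonsingular matrices. Hence there are points $x_0<\dots<x_j$ for which the minors $D_i$, obtained by deleting $x_i$, take both signs. Choose $\varepsilon_i>0$ with $\sum_iD_i\varepsilon_i=0$. The column space of this $(j+1)\times j$ matrix is $\{z:\sum_i(-1)^iD_iz_i=0\}$, so it contains $((-1)^i\varepsilon_i)_i$. Thus some function

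$$h=\sum_{l=1}^j\gamma_lk(\cdot-y_l)$$

alternates strictly in sign at $j+1$ points.

Adding a term $\pm k(\cdot-y)$ of suitable sign, with $y$ large, keeps these signs and adds one more alternation at $y$. We may thus assume $j=2m$. Then both $h$ and $-h$ contain $(-+)^m$. At most one of the sequences $\pm(\gamma_l)$ does, since they have only $2m$ terms. Choose the sign so that $(\gamma_l)$ does not.

Take $\Gamma>\sum|\gamma_l|$. Let $g$ be the step function that vanishes outside $[-R,R)$ and has jumps

$$\Gamma,\ \gamma_1,\dots,\gamma_{2m},\ -\Gamma-\textstyle\sum\gamma_l\qquad\text{at}\qquad-R,\ y_1,\dots,y_{2m},\ R.$$

Then $g\ge0$ and $N(g)\le m$. As $R\to\infty$, $(k*g)'\to h$ pointwise, so $N(k*g)>m$ for large $R$. These properties persist when each jump is replaced by a sufficiently short smooth monotone ramp. Normalizing $f(x)=g(\ln x)$ proves (b).

*Part (c).* This follows from Propositions 2.1 and 2.2 with $r=2m$, $c=1/\pi$, $\sigma(0)=1/4$ and $\omega(0)=W(0)=1$. ∎

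*Proof* (**Proof of Proposition 3.2**).

*Part (a).* By (1), the estimate is a pointwise limit of functions $k*g$, where $g$ is a positive combination of indicators of $d$ short disjoint intervals. Since $N(g)=d$, the proof of Proposition 3.1(a) applies.

*Part (b).* Let $k=k_{BS}$, $\lambda=1/b$ and $\zeta=\frac12+\mathrm i\xi$. The Fourier transform $\hat k(\xi)$ is a positive constant times $\operatorname{Re}K_\zeta(\lambda)$, where $K_\zeta$ is the modified Bessel function. Its series expansion gives, as $\xi\to\infty$,

$$2K_\zeta(\lambda)=\Gamma(\zeta)(\lambda/2)^{-\zeta}\{1+O(1/\xi)\}+\Gamma(-\zeta)(\lambda/2)^{\zeta}\{1+O(1/\xi)\}.$$

Since $|\Gamma(-\zeta)|=|\Gamma(\zeta)|/|\zeta|$, Stirling's formula yields

$$\hat k(\xi)=C_\lambda|\Gamma(\zeta)|\{\cos\psi(\xi)+o(1)\},\qquad\psi(\xi)=\xi\ln(2\xi/\lambda)-\xi,$$

with $C_\lambda>0$. So $\hat k$ has a zero $\xi_0>0$.

Not every positive integer multiple of $\xi_0$ is a zero. Otherwise $\psi(l\xi_0)=\pi(n_l+\frac12)+o(1)$ for some integers $n_l$. The second differences of $\psi(l\xi_0)$ tend to zero, so those of $n_l$ would eventually vanish. This would give $\psi(l\xi_0)=O(l)$, which is false.

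Put $\delta=2\pi/\xi_0$ and $\Pi(u)=\sum_{j\in\mathbb Z}k(u-j\delta)$. The Fourier coefficients of $\Pi$ are $\hat k(l\xi_0)/\delta$. Hence $\Pi'$ is a nonzero periodic function with no constant term and no first harmonic. By the Sturm–Hurwitz theorem, such a function changes sign at least four times per period. Choose $z_1<z_2<z_3<z_4<z_1+\delta$ at which its signs are $+,-,+,-$.

Let $\Pi_d(u)=\sum_{j=1}^dk(u-j\delta)$. The series for $\Pi'(z_i)$ converge absolutely. So there is an integer $J$, depending only on $b$, such that $\Pi_d'(z_i+l\delta)$ has the sign of $\Pi'(z_i)$ whenever $J\le l\le d-J$. Therefore $N(\Pi_d)\ge2d-4J$.

Finally, let $x_j=\lceil Re^{j\delta}\rceil$ for $j=1,\dots,d$, and let the sample contain the integer $x_j$ exactly $x_j$ times. By (1),

$$n\hat f_{BS}(Re^u)=\sum_{j=1}^dk\big(u-\ln(x_j/R)\big)\longrightarrow\Pi_d(u)\quad\text{as }R\to\infty.$$

For large $R$ the $x_j$ are distinct and $N(\hat f_{BS})\ge2d-4J$. ∎
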